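\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cO}{\mathcal{O}}

\title{Learning curves for continual learning without replicas:\\ One rotation and two sum rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on one task after another may profit from the earlier task or forget it. Karakida and Akaho quantified both effects in the neural tangent kernel (NTK) regime, using the replica method and a Gaussian approximation of the features. We give a short and rigorous proof of their two formulas in the same Gaussian model. Each task acts on the error as a random orthogonal projection. Rotating two Gaussian vectors into each other yields an identity that determines the diagonal of this projection, and the equation $P^2=P$ then determines the size of the other entries. The proof takes about two pages and uses no random matrix limit theorem. It covers every summable spectrum, target similarity and ratio of sample sizes. The relative error is $O(r^{-1/2})$ with an absolute constant, where the effective sample size $r$ is proportional to the sample size for power-law spectra. Examples show that neither the assumption on the features nor the requirement of a large $r$ can be omitted. The learning curve of many tasks follows from the same argument.
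\end{abstract}

\section{Introduction}

In continual learning, a model receives its tasks in sequence and cannot return to earlier data. One wants to know how much an earlier task helps a later one, and how much of it survives. For wide networks, the main theorem of \citet[Theorem 1]{ka} answers both questions with explicit functions of the NTK spectrum, the two sample sizes and the similarity of the targets.

Their derivation treats the features as Gaussian. It then continues a replicated partition function to zero replicas, assumes replica symmetry, and solves six saddle-point equations. Shorter derivations of the underlying single-task formulas exist, but they are also heuristic \citep{simon}. The rigorous single-task theories that allow an infinite decaying spectrum are long \citep{cm,ms}.

This study keeps the Gaussian model and replaces the rest of the calculation by an elementary proof. First, we prove both formulas with a relative error that is uniform over spectra and sample sizes (Section \ref{sec4}). The tools are the Sherman--Morrison formula, H\"older's inequality and one derivative along a rotation. Second, we make precise what ``sufficiently large'' samples must mean, and verify this condition for the usual spectra (Section \ref{sec41}). Finally, we obtain the learning curve of many tasks in a few more lines (Section \ref{sec5}). The whole proof of the main theorem is in Section \ref{appA}. It uses no result of \citet{ka} and no single-task learning curve.

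\section{Related work}

\noindent{\bf Method of analysis.}
The replica calculation of \citet{ka} extends those of \citet{bordelon} and \citet{canatar}. The simplest alternative that we know, and the closest to our argument, is that of \citet{simon}. They remove one eigenmode, treat the resulting quadratic form as a constant, and fix this constant by a trace identity. They then obtain second moments by differentiating the approximate first moments, and they describe these steps as nonrigorous. We take mode removal and the trace identity from them. The fact that the mean projection is diagonal also appears there and in \citet{jacot}. We add an identity that proves the concentration of the quadratic form, and we use $P^2=P$ so that no approximation has to be differentiated.

\citet{cm}, \citet{ms} and \citet{cheng} prove dimension-free single-task estimates. They allow non-Gaussian features and a ridge, which we do not treat. Their proofs use concentration inequalities of Hanson--Wright type and a detailed analysis of resolvents. For the mean projection, \citet{dllm} and \citet{dr} give two-sided relative bounds when the sample size is below the ratio of the trace to the largest eigenvalue. That condition excludes a fixed kernel with growing sample size.

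The quadratic form that we study goes back to \citet{khatri}. Deriving an identity from an infinitesimal rotation is a known form of Stein's method \citep{meckes}, and so is turning such an identity into moment bounds \citep{chatterjee}. We have not seen the particular identity (\ref{stein}) elsewhere.

\noindent{\bf Continual learning.}
The NTK formulation is due to \citet{bennani} and \citet{doan}. The description of sequential regression as a product of projections is used by \citet{evron} and \citet{gh}. \citet{lin} compute the expected errors exactly for isotropic Gaussian features. In that case the projection is uniformly distributed, whereas here its dependence on the spectrum is the whole difficulty.

\section{Preliminaries}

\subsection{Sequential training in the NTK regime}

Write Mercer's decomposition of the NTK as $\Theta(x,x')=\psi(x)^\top\psi(x')$, where
\[
\av{\psi(x)\psi(x)^\top}=\Lambda=\diag(\eta_1,\eta_2,\dots),\qquad \eta_1\ge\eta_2\ge\dots>0,\qquad \tr\Lambda<\infty .
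\]
Brackets denote expectation. Modes with eigenvalue zero are discarded. These include the constant mode, since $\eta_0=0$ in the theorem of \citet{ka}. The number of modes may be finite or infinite, and it exceeds every sample size. A function $w^\top\psi$ has squared $L^2$ norm $\|w\|_\Lambda^2:=w^\top\Lambda w$.

A task consists of $N$ i.i.d.\ inputs, whose features form the rows of a matrix $\Psi$, and of labels $y$. Inputs of different tasks are independent and have the same law. Training starts from $w=0$, and each task performs the ridge-less update
\begin{equation}
w_{\rm new}=w_{\rm old}+\Psi^\top(\Psi\Psi^\top)^{-1}(y-\Psi w_{\rm old}). \label{update}
\end{equation}
For noise-less labels $y=\Psi\bar w$, this reads
\begin{equation}
w_{\rm new}-\bar w=P(w_{\rm old}-\bar w),\qquad P:=I-\Psi^\top(\Psi\Psi^\top)^{-1}\Psi , \label{proj}
\end{equation}
where $P$ is the orthogonal projection onto the null space of $\Psi$.

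\noindent{\bf Gaussian model.}
We assume that the variables $\psi_i(x)/\sqrt{\eta_i}$ are independent standard Gaussians. This is the approximation made by \citet[Section A.2.3]{ka}, who take the linear forms $w^{a\top}\psi(x)$ to be jointly Gaussian for arbitrary vectors $w^a$.

\subsection{Constants of a single task}

Define $\kappa>0$, $\gamma$, $q_i$ and $\ell_i$ by
\[
\sum_i\frac{\eta_i}{\kappa+N\eta_i}=1,\qquad
\gamma=\sum_i\frac{N\eta_i^2}{(\kappa+N\eta_i)^2},\qquad
q_i=\frac{\kappa}{\kappa+N\eta_i},\qquad \ell_i=1-q_i .
\]
These definitions give
\begin{equation}
\eta_iq_i=\frac{\kappa}{N}\ell_i,\qquad \sum_i\ell_i=N,\qquad \sum_i\ell_i^2=\gamma N,\qquad
r:=\sum_iq_i\ell_i=(1-\gamma)N . \label{const}
\end{equation}
We call $r$ the {\it effective sample size}. Roughly, it counts the modes that are partly learned.

Put $\epsilon=r^{-1/2}$. We write $a\simeq b$ if $|a-b|\le C\epsilon\, b$ whenever $r\ge r_0$. Here $C$ and $r_0$ are absolute constants, independent of the spectrum, the sample sizes, the mode indices and every other parameter. For two tasks, subscripts $A$ and $B$ mark the constants of each, and $\simeq$ refers to $r=\min(r_A,r_B)$.

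\section{Learning curves between two tasks}
\label{sec4}

The model learns task A from $N_A$ samples and then task B from $N_B$ samples, ending at $w_{A\to B}$. The pairs of target coefficients are independent of each other and of the inputs, with
\[
(\bar w_{A,i},\bar w_{B,i})\sim\mathcal N\left(0,\ \eta_i\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\right),\qquad -1\le\rho\le1 .
\]
The errors on the second and on the first task are
\[
E_{A\to B}(\rho)=\av{\|w_{A\to B}-\bar w_B\|_\Lambda^2},\qquad
E^{back}_{A\to B}(\rho)=\av{\|w_{A\to B}-\bar w_A\|_\Lambda^2}.
\]
The following is the main theorem of \citet{ka}, with an error bound.

\begin{thm}\label{main}
In the Gaussian model with noise-less labels,
\begin{align}
E_{A\to B}(\rho)&\simeq\sum_i\left[2(1-\rho)(1-q_{A,i})+\frac{q_{A,i}^2}{1-\gamma_A}\right]E_{B,i}, \label{fw}\\
E^{back}_{A\to B}(\rho)&\simeq\sum_i\left[2(1-\rho)\bigl(1+F_{\gamma_B}(q_{A,i},q_{B,i})\bigr)\eta_i^2+\frac{q_{A,i}^2}{1-\gamma_A}E_{B,i}\right], \label{bw}
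\end{align}
where $E_{B,i}=\eta_i^2q_{B,i}^2/(1-\gamma_B)$ and $F_\gamma(a,b)=b(a-2)+b^2(1-a)/(1-\gamma)$.
\end{thm}

Since the error is relative, the theorem remains informative when the learning curves tend to zero, and when $N_A\gg N_B$ or $N_B\gg N_A$. Section \ref{appA} deduces it from the following lemma and then proves the lemma.

\begin{lem}\label{entries}
In the Gaussian model, for $k=1,2$ and all $i\ne j$,
\[
\av{P_{ii}^k}\simeq q_i^k,\qquad \av{(1-P_{ii})^k}\simeq\ell_i^k,\qquad
\av{P_{ij}^2}\simeq\frac{q_i\ell_i\,q_j\ell_j}{r}.
\]
\end{lem}

\noindent{\bf Two sum rules.}
The two constants of the replica solution express two properties of a projection. Removing mode $i$ shows that $P_{ii}$ is a function of $\eta_i$ and one quadratic form. The rule $\tr(I-P)=N$ fixes the value of this form, which gives $\kappa$. Removing modes $i$ and $j$ shows that $\langle P_{ij}^2\rangle$ is nearly proportional to $q_i\ell_iq_j\ell_j$. The rule $\sum_jP_{ij}^2=P_{ii}$ forces the factor to be $1/r$, which gives $1/(1-\gamma)$.

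\subsection{Role of the assumptions}
\label{sec41}

The original statement asks for sufficiently large sample sizes, while our error depends on $r$. The next proposition relates the two. It is proved in Section \ref{appB} and is not needed for Theorem \ref{main}.

\begin{prop}\label{hyp}
\begin{enumerate}
\item[(i)] If $1\le k\le N$ and there are at least $N+k$ modes, then $r\ge k\eta_{N+k}/(2\eta_{N-k+1})$.
\item[(ii)] If some set of eigenvalues has sum $t$ and each of them is at most $t/(2N)$, then $r\ge Nt/(4\tr\Lambda)$.
\item[(iii)] In the Gaussian model, there is a fixed spectrum for which the ratio of the two sides of (\ref{fw}) is unbounded as $N_A=N_B\to\infty$.
\item[(iv)] There is a sequence of centered non-Gaussian feature models with $r=N/2\to\infty$ for which this ratio tends to $4/e$.
\end{enumerate}
\end{prop}

By (i) with $k=\lceil N/2\rceil$, we have $r\asymp N$ whenever $\eta_i\asymp i^{-b}$ with $b>1$. ReLU NTKs on a sphere of fixed dimension have such a decay \citep{bb}. Part (ii) covers the learning stages $N=\alpha D^l$ on spheres of growing dimension $D$. There, harmonics of degree above $l$ have eigenvalues $O(D^{-l-1}\tr\Lambda)$, so $r\asymp N$ as long as they carry a fixed share of the trace. In both regimes the relative error in Theorem \ref{main} is $O(\min(N_A,N_B)^{-1/2})$. Parts (iii) and (iv) show that any rigorous version of the theorem needs a condition on the spectrum and a condition on the features.

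\section{Learning curves of many tasks}
\label{sec5}

Now let all tasks have sample size $N$ and share one target with $\bar w_i\sim\mathcal N(0,\eta_i)$. Labels carry independent centered noise of variance $\sigma^2$. Let $w_n$ be the weights after $n$ tasks and $E_n=\langle\|w_n-\bar w\|_\Lambda^2\rangle$. Set
\[
\tilde q_i=\eta_iq_i^2,\qquad \beta=\frac{N}{(1-\gamma)\kappa^2},\qquad \mathcal Q=\diag(q_i^2)+\beta\tilde q\tilde q^\top .
\]
Lemma \ref{entries} says that $\langle P_{ij}^2\rangle\simeq\mathcal Q_{ij}$. This yields the other theorem of \citet[Theorem 4]{ka}.

\begin{thm}\label{many}
In the Gaussian model, for $r\ge r_0$ and $n\ge1$, the ratio of $E_{n+1}$ to
\[
\frac{\tilde q^\top\mathcal Q^{n-1}\tilde q}{(1-\gamma)^2}
+\frac{\sigma^2}{1-\gamma}\left(\gamma+\beta\sum_{k=1}^n\tilde q^\top\mathcal Q^{k-1}\tilde q\right)
\]
lies between $(1-C\epsilon)^{n+1}$ and $(1+C\epsilon)^{n+1}$. If $\sigma=0$, then $E_{n+1}<E_n$ for every sample size.
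\end{thm}

The proof is in Section \ref{appC}.

\section{Discussion}

The formulas for transfer and forgetting follow from the first two moments of one random projection. The proof is short because the rotation identity controls a quadratic form and its reciprocal at once. We therefore need no estimate of the smallest eigenvalue of the Gram matrix, no ridge to be removed at the end, and no stability analysis of a matrix fixed-point equation.

The rotation uses Gaussianity in an essential way. Like the original derivation, our proof does not establish that the features of a particular network may be replaced by Gaussian ones. The methods of \citet{ms} are a natural starting point for that question. We have also not computed $C$ and $r_0$, and we do not claim that the rate $r^{-1/2}$ is optimal.

\section*{Reproducibility Statement}

All proofs are in the Supplementary Materials. Besides elementary facts, we use Hotelling's identity \citep[Chapter 5]{anderson}: if $g,g_1,\dots,g_d$ are independent standard Gaussian vectors in $\mathbb R^N$ and $d\ge N$, then $g^\top(\sum_jg_jg_j^\top)^{-1}g$ is distributed as a ratio $\chi^2_N/\chi^2_{d-N+1}$ of independent variables. It serves only to check that certain moments are finite.

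\newpage
\appendix
\part*{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Two tasks in sequence}
\label{appA}

\subsection{Notations}

The columns of $\Psi$ are $\sqrt{\eta_i}\,g_i$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^N$. Put $\lambda_i=N\eta_i/\kappa$, so that $q_i=1/(1+\lambda_i)$ and $\ell_i=\lambda_iq_i$. Rescaling $\Psi$ does not change $P$, so
\begin{equation}
P_{ij}=\delta_{ij}-\sqrt{\lambda_i\lambda_j}\;g_i^\top K^{-1}g_j,\qquad K:=\sum_j\lambda_jg_jg_j^\top . \label{Pij}
\end{equation}
We have $r\le N$, and the number of modes is $N+\sum_iq_i\ge N+r$. Hence, for $r\ge3$, the matrix $K$ is almost surely invertible even after three of its terms are deleted.

For a random variable $Z$, let $\|Z\|_p=\langle|Z|^p\rangle^{1/p}$. We write $Z=\cO(a)$ if, for each $p\ge1$, we have $\|Z\|_p\le C_pa$ whenever $r\ge r_p$, where $C_p$ and $r_p$ depend only on $p$. By H\"older's inequality, $\cO(a)\cO(b)=\cO(ab)$, with no need for independence.

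\subsection{Proof of Theorem \ref{main}}

Replacing $g_i$ by $-g_i$ preserves the law of $P$ and conjugates $P$ by a diagonal sign matrix, which commutes with $\Lambda$. The following averages are therefore diagonal:
\[
\av{P}=\diag(p_i),\qquad \av{P\Lambda P}=\diag(h_i),\qquad \av{(I-P)\Lambda(I-P)}=\diag(m_i).
\]
Here $h_i=\eta_i\langle P_{ii}^2\rangle+v_i$ and $m_i=\eta_i\langle(1-P_{ii})^2\rangle+v_i$, where Lemma \ref{entries} and (\ref{const}) give
\[
v_i:=\sum_{j\ne i}\eta_j\av{P_{ij}^2}\simeq\frac{\eta_iq_i^2}{r}\sum_{j\ne i}\ell_j^2
=\eta_iq_i^2\frac{\gamma}{1-\gamma}-\epsilon^2\eta_iq_i^2\ell_i^2 .
\]
The last term is at most $\epsilon^2$ times each of $\eta_iq_i^2$ and $\eta_i\ell_i^2$. Thus
\begin{equation}
p_i\simeq q_i,\qquad 1-p_i\simeq\ell_i,\qquad h_i\simeq\frac{\eta_iq_i^2}{1-\gamma},\qquad
m_i\simeq\eta_i\left(\ell_i^2+\frac{\gamma q_i^2}{1-\gamma}\right). \label{phm}
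\end{equation}

Let $\Delta=\bar w_A-\bar w_B$. By (\ref{proj}), both error vectors have the form $T\Delta-P_BP_A\bar w_A$, with $T=P_B$ for $w_{A\to B}-\bar w_B$ and $T=P_B-I$ for $w_{A\to B}-\bar w_A$. We have $\langle\Delta\Delta^\top\rangle=2\langle\bar w_A\Delta^\top\rangle=2(1-\rho)\Lambda$ and $\langle\bar w_A\bar w_A^\top\rangle=\Lambda$. The squared $\Lambda$-norm, averaged over the targets, is therefore
\begin{equation}
2(1-\rho)\tr\bigl[T\Lambda(T-P_BP_A)\Lambda\bigr]+\tr\bigl[(P_A\Lambda P_A)(P_B\Lambda P_B)\bigr]. \label{trace}
\end{equation}
It remains to average over the independent projections $P_A$ and $P_B$.

\noindent{\bf Knowledge transfer.}
With $T=P_B$, we obtain exactly
\begin{equation}
E_{A\to B}(\rho)=\sum_i\bigl[2(1-\rho)\eta_i(1-p_{A,i})+h_{A,i}\bigr]h_{B,i}. \label{exact}
\end{equation}
All factors are nonnegative, so substituting (\ref{phm}) preserves the order of the relative error. This gives (\ref{fw}).

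\noindent{\bf Backward transfer.}
With $T=P_B-I$, we have $T\Lambda(T-P_BP_A)=T\Lambda T(I-P_A)+(I-P_B)\Lambda P_A$. Hence
\[
E^{back}_{A\to B}(\rho)=\sum_i\Bigl\{2(1-\rho)\eta_i\bigl[(1-p_{A,i})m_{B,i}+\eta_ip_{A,i}(1-p_{B,i})\bigr]+h_{A,i}h_{B,i}\Bigr\}.
\]
Again all factors are nonnegative. Substituting (\ref{phm}) gives (\ref{bw}), because
\[
(1-a)\left[(1-b)^2+\frac{\gamma b^2}{1-\gamma}\right]+a(1-b)=1+F_\gamma(a,b). \tag*{\qedsymbol}
\]

\subsection{The rotation identity}

Lemma \ref{entries} rests on the following estimate.

\begin{lem}\label{rot}
Let $J$ contain at most two modes, and let $R=(\sum_{j\notin J}\lambda_jg_jg_j^\top)^{-1}$. Let $g,g'$ be standard Gaussian vectors in $\mathbb R^N$, independent of each other and of $(g_j)_{j\notin J}$. Put $s=g^\top Rg$. Then each of
\[
s-1,\qquad 1/s-1,\qquad \|R\|_F,\qquad |Rg|,\qquad g'^\top Rg
\]
is $\cO(\epsilon)$.
\end{lem}

\begin{proof}
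Fix an integer $k\ge1$ and let $r\ge4(k+1)$. Define
\[
z=s+1/s-2\ge0,\qquad H(s)=z^{k-1}(s-1/s),\qquad L(s)=\sum_{\text{all }j}\frac{\lambda_js}{1+\lambda_js}.
\]
Both $s$ and $1/s$ have finite moments of order $k+1$. Indeed, keeping only $N+\lceil r\rceil-2$ terms of $R^{-1}$ bounds $s$ by a multiple of a $\chi^2_N/\chi^2_{\lceil r\rceil-1}$ variable, by Hotelling's identity. Also $1/s\le\tr(R^{-1})/|g|^2$, where the numerator has all moments and is independent of $|g|^2\sim\chi_N^2$.

{\it Rotation.} For $j\notin J$, put $c_j=g^\top Rg_j$ and $\pi_j=\lambda_jg_j^\top Rg_j$. The definition of $R$ gives
\begin{equation}
\sum_{j\notin J}\pi_j=N,\qquad \sum_{j\notin J}\lambda_jc_j^2=s . \label{sums}
\end{equation}
Fix $j\notin J$ and replace $(g,g_j)$ by $(g\cos t+g_j\sin t,\ g_j\cos t-g\sin t)$. This preserves the joint law of $g$ and $(g_i)_{i\notin J}$. We have $\dot g=g_j$, $\dot g_j=-g$ and $\dot R=\lambda_jR(gg_j^\top+g_jg^\top)R$, so
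\[
\dot s=2c_j(1+\lambda_js),\qquad \lambda_j\dot c_j=\pi_j(1+\lambda_js)-\lambda_js+\lambda_j^2c_j^2 .
\]
Consequently,
\begin{equation}
\frac{d}{dt}\,\frac{\lambda_jc_jH(s)}{1+\lambda_js}
=2\lambda_jc_j^2H'(s)+H(s)\left[\pi_j-\frac{\lambda_js}{1+\lambda_js}-\frac{\lambda_j^2c_j^2}{1+\lambda_js}\right]. \label{deriv}
\end{equation}
By (\ref{sums}) and $\lambda_j/(1+\lambda_js)\le1/s$, the last fractions sum over $j\notin J$ to at most $1$. At $t=0$, the absolute values of the right-hand sides thus sum to at most $2s|H'|+|H|(N+s\sum_j\lambda_j+1)$, which is integrable.

The derivative (\ref{deriv}) integrates to zero over $0\le t\le2\pi$, and its law does not depend on $t$. Its mean is therefore zero. Summing over $j\notin J$ and using (\ref{sums}), we obtain
\begin{equation}
\boxed{\ \av{H(s)\,\bigl(L(s)-N+\theta\bigr)}=2\av{sH'(s)}\ } \label{stein}
\end{equation}
where
\[
\theta=\sum_{j\notin J}\frac{\lambda_j^2c_j^2}{1+\lambda_js}-\sum_{j\in J}\frac{\lambda_js}{1+\lambda_js},\qquad |\theta|\le2 .
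\]

{\it Moments.} Since $L(1)=N$ and $1+\lambda_js\le(1+\lambda_j)(1+s)$,
\[
(s-1/s)\bigl(L(s)-N\bigr)=z\sum_j\frac{(1+s)\ell_j}{1+\lambda_js}\ge z\sum_jq_j\ell_j=rz .
\]
From $(s-1/s)^2=z(z+4)$ we get $|H|\le z^{k-1}(z+4)$ and
\[
sH'=z^{k-1}\bigl[(k-1)(z+4)+z+2\bigr]\le kz^{k-1}(z+4).
\]
Hence (\ref{stein}) gives
\[
r\av{z^k}\le2(k+1)\av{z^k+4z^{k-1}} .
\]
Since $r\ge4(k+1)$ and $\langle z^{k-1}\rangle\le\|z\|_k^{k-1}$, it follows that $\|z\|_k\le16(k+1)/r$. Thus $z=\cO(\epsilon^2)$, and
\[
|s^{\pm1}-1|\le|s-1/s|\le z+2\sqrt z=\cO(\epsilon).
\]

Finally, $2\|R\|_F^2=\operatorname{Var}(s\mid R)\le\langle(s-1)^2\mid R\rangle$, so $\|R\|_F=\cO(\epsilon)$ by Jensen's inequality. Given $R$, the variable $|Rg|^2$ is a sum of $\chi_1^2$ variables with nonnegative weights of total $\|R\|_F^2$. Minkowski's inequality then gives $|Rg|=\cO(\epsilon)$. Given $R$ and $g$, the variable $g'^\top Rg$ is $\mathcal N(0,|Rg|^2)$, so it is also $\cO(\epsilon)$.
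\end{proof}

\subsection{Proof of Lemma \ref{entries}}

Let $R_i$ and $R_{ij}$ be the matrix $R$ of Lemma \ref{rot} for $J=\{i\}$ and $J=\{i,j\}$. That lemma applies to both $s=g_i^\top R_ig_i$ and $s'=g_j^\top R_{ij}g_j$. For every $\lambda>0$, the ratio $(1+\lambda)/(1+\lambda s)$ lies between $1$ and $1/s$. Therefore
\begin{equation}
\frac1{1+\lambda_is}=q_i(1+\cO(\epsilon)),\qquad \frac1{1+\lambda_js'}=q_j(1+\cO(\epsilon)). \label{den}
\end{equation}

\noindent{\bf Diagonal entries.}
The Sherman--Morrison formula gives $K^{-1}g_i=R_ig_i/(1+\lambda_is)$. By (\ref{Pij}),
\begin{equation}
P_{ii}=\frac1{1+\lambda_is}=q_i(1+\cO(\epsilon)),\qquad 1-P_{ii}=\lambda_isP_{ii}=\ell_i(1+\cO(\epsilon)). \label{diag}
\end{equation}
This proves the first two claims.

\noindent{\bf Off-diagonal entries.}
A second use of the Sherman--Morrison formula gives
\[
P_{ij}=-\frac{\sqrt{\lambda_i\lambda_j}\;g_i^\top R_{ij}g_j}{(1+\lambda_is)(1+\lambda_js')},\qquad
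\|R_{ij}-R_i\|_F=\frac{\lambda_j|R_{ij}g_j|^2}{1+\lambda_js'}\le\frac{|R_{ij}g_j|^2}{s'}=\cO(\epsilon^2).
\]
Put $u_i=\langle\|R_i\|_F^2\rangle$. Since $\|R_i\|_F=\cO(\epsilon)$, the second relation yields
\[
\av{(g_i^\top R_{ij}g_j)^2}=\av{\|R_{ij}\|_F^2}=u_i+\cO(\epsilon^3).
\]
Now square the first relation, and use (\ref{den}) and $g_i^\top R_{ij}g_j=\cO(\epsilon)$. Uniformly in $i\ne j$,
\begin{equation}
\av{P_{ij}^2}=q_i\ell_i\,q_j\ell_j\,\bigl(u_i+\cO(\epsilon^3)\bigr). \label{off}
\end{equation}
Because $P^2=P$, we have $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. Average this equation, insert (\ref{diag}) and (\ref{off}), and divide by $q_i\ell_i$:
\[
(r-q_i\ell_i)\bigl(u_i+\cO(\epsilon^3)\bigr)=1+\cO(\epsilon).
\]
As $q_i\ell_i\le1/4$ and $r=\epsilon^{-2}$, we conclude that
\begin{equation}
u_i=\frac{1+\cO(\epsilon)}{r}. \label{u}
\end{equation}
Substituting this into (\ref{off}) proves the last claim, and completes the proof of Theorem \ref{main}. \qed

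\section{Proof of Proposition \ref{hyp}}
\label{appB}

\subsection{Lower bounds on the effective sample size}

(i) By (\ref{const}), $a:=\sum_{i\le N}q_i=\sum_{i>N}\ell_i$. The $q_i$ are nondecreasing, so splitting the sum that defines $r$ at $N$ gives $r\ge\ell_Na+q_Na=a$. Moreover,
\[
2a\ge k(q_{N-k+1}+\ell_{N+k})\ge k\,\frac{1+\lambda_{N+k}}{1+\lambda_{N-k+1}}\ge k\,\frac{\eta_{N+k}}{\eta_{N-k+1}} .
\]

(ii) The equation for $\kappa$ gives $t/(\kappa+t/2)\le1\le\tr\Lambda/\kappa$, that is, $t/2\le\kappa\le\tr\Lambda$. Hence $q_i\ge1/2$ on the given set, and $r=(N/\kappa)\sum_i\eta_iq_i^2\ge Nt/(4\tr\Lambda)$.

\subsection{Counterexamples}

Take $\rho=1$ and $N_A=N_B=N$. By (\ref{exact}), the true error is $\sum_ih_i^2$. The right-hand side of (\ref{fw}) is $\sum_i\bar h_i^2$ with $\bar h_i=\eta_iq_i^2/(1-\gamma)$. By (\ref{const}), $\sum_i\bar h_i=\kappa$.

(iii) Let $\eta_{2k-1}=\eta_{2k}=a_k$, with ratios $a_k/a_{k-1}\le1/3$ chosen below, and let $N=2k-1\ge3$. At the trial value $\kappa=3Na_k$, the sum $\sum_i\ell_i$ is at most $(N-1)+\frac12+\frac13<N$. The true $\kappa$ is therefore smaller, and $\sum_i\bar h_i^2\le\kappa^2\le9N^2a_k^2$.

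Choose a unit vector $\xi\in\mathbb R^{N+1}$ with $\sum_{i\le N+1}\xi_ig_i=0$. Up to sign, it is uniform on the sphere. The vector $v=\Lambda^{-1/2}\xi$, extended by zeros, satisfies $Pv=v$. The trace of a positive semi-definite matrix bounds its Rayleigh quotients, so
\[
\sum_{i\le N+1}(P\Lambda P)_{ii}\ge\frac{v^\top\Lambda v}{|v|^2}\ge\frac{a_k}{\xi_N^2+\xi_{N+1}^2+a_k/a_{k-1}} .
\]
The variable $\xi_N^2+\xi_{N+1}^2$ has the law $\mathrm{Beta}(1,(N-1)/2)$, and its reciprocal has infinite mean. By monotone convergence, we can choose each ratio $a_k/a_{k-1}$ so small that $\sum_{i\le N+1}h_i\ge N^2a_k$. The Cauchy--Schwarz inequality then gives $\sum_ih_i^2\ge N^4a_k^2/(N+1)$. The ratio of the two sides of (\ref{fw}) is at least $N^2/(9(N+1))$.

(iv) Let $x$ be uniform on the signed coordinate vectors of $\mathbb R^{2N}$, and let $\psi(x)=x$. Then $\eta_i=1/(2N)$, $q_i=\gamma=1/2$, $r=N/2$ and $\bar h_i=\eta_i/2$. In the ridge-less limit the inverse in (\ref{update}) is a pseudo-inverse, and $P$ projects onto the coordinates that were not sampled. Since $P$ is diagonal, (\ref{exact}) still holds, with $h_i=\eta_i(1-1/(2N))^N$. The ratio is $4(1-1/(2N))^{2N}\to4/e$. \qed

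\section{Proof of Theorem \ref{many}}
\label{appC}

\subsection{Recursion over tasks}

Let $M_{ij}=\langle P_{ij}^2\rangle$. By (\ref{const}), $\mathcal Q_{ij}=q_i^2\delta_{ij}+q_i\ell_iq_j\ell_j/r$. Lemma \ref{entries} thus gives $M_{ij}\simeq\mathcal Q_{ij}$ for all $i,j$, including $i=j$.

Label noise $\zeta$ adds $\Psi^\top(\Psi\Psi^\top)^{-1}\zeta$ to the right-hand side of (\ref{proj}). Since $\Psi\Psi^\top=(\kappa/N)K$, its $i$-th coordinate has variance $\sigma^2\nu_i$, where
\[
\nu_i=\eta_i\frac{N^2}{\kappa^2}\av{P_{ii}^2|R_ig_i|^2}
=\eta_i\frac{N^2}{\kappa^2}q_i^2\bigl(u_i+\cO(\epsilon^3)\bigr)\simeq\beta\tilde q_i
\]
by Lemma \ref{rot}, (\ref{diag}) and (\ref{u}). Sign symmetry gives $\langle P_{ij}P_{ik}\rangle=0$ for $j\ne k$. Hence the vectors $e_n$ with entries $\langle(w_{n,i}-\bar w_i)^2\rangle$ satisfy $e_n=Me_{n-1}+\sigma^2\nu$ and $e_0=\eta:=(\eta_i)_i$. It follows that
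\[
E_{n+1}=\eta^\top e_{n+1}=\eta^\top M^{n+1}\eta+\sigma^2\sum_{k=0}^n\eta^\top M^k\nu .
\]
All entries are nonnegative, and each term has at most $n+1$ factors $M$ or $\nu$. The ratio of $E_{n+1}$ to the same expression with $\mathcal Q$ and $\beta\tilde q$ in their place therefore lies between $(1-C\epsilon)^{n+1}$ and $(1+C\epsilon)^{n+1}$. By (\ref{const}), $\beta\eta^\top\tilde q=\gamma/(1-\gamma)$ and $\mathcal Q\eta=\tilde q/(1-\gamma)$. This gives the stated formula.

\subsection{Monotonicity}

Let $\sigma=0$. The matrix $M$ is positive semi-definite by the Schur product theorem. Its entries are nonnegative, its diagonal is positive, and its row sums are $p_i<1$. For every nonzero square-summable $v$,
\[
v^\top Mv\le\frac12\sum_{i,j}M_{ij}(v_i^2+v_j^2)=\sum_ip_iv_i^2<|v|^2 .
\]
Take $v=M^{n/2}\eta$, for which $|v|^2=E_n>0$ and $v^\top Mv=E_{n+1}$. \qed

\end{document}
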